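# NO GAP SECOND ORDER CONDITIONS FOR GENERIC SEMI-INFINITE CONSTRAINTS BASED ON PARABOLIC CURVES IN THE INDEX SET

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider semi-infinite programs with finitely many variables, a $C^4$ constraint function, and an index set that is a compact manifold with corners. We introduce an explicit curvature term, built from derivatives up to order four in the index variable. At a stationary point it gives a second order sufficient condition, whatever the contact set and the order of contact. Under the Mangasarian–Fromovitz condition and a second order constraint qualification, it gives the exact second order epiderivative and characterizes quadratic growth. If the constraint function is $C^\infty$, then after adding almost any polynomial of a fixed degree in the index variable, both qualifications hold at every stationary point of every objective function. This closes the gap between necessary and sufficient conditions for generic semi-infinite constraints in all dimensions, although second order regularity fails for an open set of constraints. For generic constraints we also characterize tilt stability and compute the directional derivative of a tilt stable solution. An example shows that no curvature term of this kind can be exact for all problems.

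**Key words.** second order optimality conditions, semi-infinite programming, degenerate contact, sigma term, epiderivatives, transversality, tilt stability

**AMS subject classifications.** 90C34, 90C46, 90C31, 49J52

## 1. Introduction.

The subject of this paper is the semi-infinite program

$$\operatorname*{Min}_{x\in X} f(x)\quad\text{subject to}\quad g(x,\omega)\ge 0\ \text{ for all }\omega\in\Omega. \tag{1.1}$$

Here $X=\mathbb R^m$, the function $f$ is $C^2$, the function $g$ is $C^4$, and $\Omega$ is a compact manifold with corners, for instance a box, a simplex, a ball, or a sphere. We write $\Phi$ for the feasible set. Given $\bar x\in\Phi$ and $h\in X$, we put

$$y:=g(\bar x,\cdot),\qquad d_h:=D_xg(\bar x,\cdot)h,\qquad \Delta:=\{\omega\in\Omega: y(\omega)=0\},$$

and call $\Delta$ the *contact set*. We want to decide, from derivatives of the data, whether the *quadratic growth condition* holds:

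$$f(x)\ge f(\bar x)+c|x-\bar x|^2\quad\text{for some } c>0\text{ and all }x\in\Phi\text{ near }\bar x. \tag{1.2}$$

If every contact point is a nondegenerate minimizer of $y$, then (1.1) reduces locally to a nonlinear program [8, 22]. The motion of an interior contact point $z$ adds the quantity

$$\nabla d_h(z)^T[\nabla^2y(z)]^{-1}\nabla d_h(z), \tag{1.3}$$

weighted by its multiplier, to the Hessian of the Lagrangian. For arbitrary contact, Kawasaki [12] found a replacement for (1.3), the so-called sigma term, that gives a necessary condition; see also [4, 5, 13]. It is obtained by testing optimality along parabolas $\bar x+th+\frac12t^2u$.

Bonnans, Cominetti, and Shapiro [1] showed that the strict form of this condition is sufficient when the constraint set is *second order regular*. They verified that property when $\Delta$ is a submanifold away from which $y$ grows quadratically [1, Theorem 4.5]. The other explicit no gap conditions known to us also rest on quadratic growth in the index variable [2, 9, 21]. Related hypotheses appear in recent work on optimization over measures [23] and on minimax problems [14]. Parabolic regularity [15] is weaker than second order regularity, but it still requires parabolas to suffice in each direction. Finally, (1.2) can be characterized without any regularity by epiderivatives, compound tangent sets, or curvature functionals [3, 10, 16, 19]. These objects are defined by limits, and the difficulty is to evaluate them.

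Degenerate contact cannot be perturbed away. For a generic *pair* $(f,g)$ the reduction applies at the local minimizers [11]. But there are open sets of functions $g$ whose feasible sets contain points of degenerate contact, and such points become optimal as the objective varies. A theory that covers all objectives, as the theory of nonlinear programming does under linear independence of the active gradients, has to treat them. The order of contact that occurs stably grows with $m$, so one might expect to need derivatives of ever higher order and a classification of singularities.

We show that four derivatives suffice and that no classification is needed. The idea is to use parabolic curves in the *index set*. For a step of length $t$ in $X$, we test the constraint at the two indices $z\pm\sqrt t\,s+tv$ and take the mean. This leads to the curvature term

$$\kappa(z,d)=-\inf_{s,v}\Big\{\tfrac12\nabla^2y(v,v)+\tfrac12\nabla^3y(s,s,v)+\tfrac1{24}\nabla^4y(s,s,s,s)+\nabla d\,v+\tfrac12\nabla^2d(s,s)\Big\}.$$

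All derivatives are taken at $z$. At an interior point, $s$ ranges over the kernel of $\nabla^2y(z)$ and $v$ is free. If the kernel is trivial, $2\kappa(z,d_h)$ is (1.3).

Section 2 studies this term. In section 3 we prove that it gives a sufficient condition at every stationary point. We then prove that it is exact under the Mangasarian–Fromovitz condition and a second order constraint qualification. The second qualification is void in the setting of [1, Theorem 4.5], and it allows nonunique multipliers.

The main result is Theorem 4.3. For every $g\in C^\infty$ and almost every polynomial $\pi(\omega)$ of degree at most $3m+2$, the constraint $g+\pi\ge0$ admits these no gap conditions at *all* feasible points and for *all* objective functions. Section 5 treats tilt stability for such constraints.

Section 6 marks the limits of the theory. Second order regularity and parabolic regularity fail for an open set of constraints, so Theorem 4.3 cannot be reached through these notions. Moreover, no function of $y$, $d_h$, and the multiplier is the exact curvature term of all problems. Some exceptional set of constraints is therefore unavoidable.

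We now fix the setting. Let $M\subset\mathbb R^\nu$ be a $C^\infty$ submanifold without boundary, and let

$$\Omega=\{\omega\in M: b_j(\omega)\ge0,\ j=1,\dots,J\}$$

be compact. The $b_j$ are $C^\infty$, and at each point of $\Omega$ the differentials of the active ones are linearly independent. The function $g$ is defined on $X\times M$. The components of $M$ may have different dimensions, so ordinary inequality constraints are included as isolated points.

Near a point where $r$ of the $b_j$ are active there is a chart $(\xi,\eta)\in\mathbb R^n\times\mathbb R^r$ in which $\eta$ consists of those $b_j$ and $\Omega=\{\eta\ge0\}$. We fix countably many such charts so that every $z\in\Omega$ lies in the set $\{\eta=0\}$ of one of them. When working at $z$ we use such a chart, translated so that $z=0$, and we put

$$T:=\mathbb R^n\times\mathbb R^r_+,\qquad T_0:=\mathbb R^n\times\{0\}.$$

The sum of the last $r$ coordinates of a vector $v$ is denoted by $\sigma(v)$. The symbols $D$ and $\nabla$ refer to derivatives in $x$ and in $\omega$, respectively. We set $q_h:=D^2_{xx}g(\bar x,\cdot)(h,h)$, and $U^\dagger$ is the Moore–Penrose inverse of a matrix $U$.

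## 2. The curvature term.

In this section $y$ is a $C^4$ function that is nonnegative on $\Omega$, and $z$ is a point of its contact set $\Delta$. Derivatives without an argument are taken at $z$. Since $z$ minimizes $y$, we have $\nabla y\,v\ge0$ on $T$, and $\nabla^2y$ is positive semidefinite on $T_0$. Put

$$N:=\{s\in T_0:\nabla^2y(s,s)=0\},\qquad V:=\{v\in T:\nabla y\,v=0\},\qquad V_0:=V\cap N^\perp .$$

Then $N$ is a linear space, $V$ is a face of $T$, and $V=N+V_0$. For $(s,v)\in N\times V$ and a $C^2$ function $d$, let

$$\begin{aligned} a(s,v)&:=\tfrac12\nabla^2y(v,v)+\tfrac12\nabla^3y(s,s,v)+\tfrac1{24}\nabla^4y(s,s,s,s),\\ d[s,v]&:=\nabla d\,v+\tfrac12\nabla^2d(s,s).\end{aligned} \tag{2.1}$$

Replacing $(s,v)$ by $(\lambda s,\lambda^2v)$ multiplies these quantities by $\lambda^4$ and $\lambda^2$, respectively. Quartic forms such as $a$ occur in the fourth order test for a local minimum [6] and in the study of two merging spikes in super-resolution [18].

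**LEMMA 2.1.** *The form $\nabla^3y$ vanishes on $N\times N\times N$. For $(s,v)\in N\times V$ we have $\nabla^2y(s,v)=0$ and*

$$y(\tau s+\tau^2v)=\tau^4a(s,v)+o(\tau^4). \tag{2.2}$$

*In particular $a(s,v)\ge0$, and $a(s,v+s')=a(s,v)$ for all $s'\in N$.*

*Proof.* The point $\tau s+\tau^2v$ lies in $\Omega$ for small $\tau$ of either sign, and

$$0\le y(\tau s+\tau^2v)=\tau^3\big(\nabla^2y(s,v)+\tfrac16\nabla^3y(s,s,s)\big)+\tau^4a(s,v)+o(\tau^4).$$

Hence the coefficient of $\tau^3$ is zero. Taking $v=0$ and polarizing gives the first assertion, and the others follow. □

**DEFINITION 1.** *The curvature term of $y$ at $z$ in the direction $d$ is*

$$\kappa(z,d):=\sup_{(s,v)\in N\times V}\{-a(s,v)-d[s,v]\}\in[0,+\infty]. \tag{2.3}$$

The function $\kappa(z,\cdot)$ is convex and positively homogeneous of degree two. It does not depend on the chart. Indeed, $a(s,v)$ and $d[s,v]$ are Taylor coefficients along the curve $\tau s+\tau^2v$. In another chart this curve has the same form up to a term $O(\tau^3)$ in the span of $V$, and by Lemma 2.1 that term affects neither coefficient.

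Let us compare (2.3) with (1.3). Put $U:=\nabla^2_{\xi\xi}y$ and $A:=\nabla_\xi d$, and define

$$\kappa_0(z,d):=\sup_{\ell\in T_0}\{-\tfrac12\nabla^2y(\ell,\ell)-\nabla d\,\ell\}=\begin{cases}\frac12A^TU^\dagger A&\text{if }\nabla d\text{ vanishes on }N,\\ +\infty&\text{otherwise.}\end{cases} \tag{2.4}$$

The nonnegative quadratic function $a(s,\cdot)$ attains its minimum on each translate of $T_0$ contained in $V$. The minimizers are characterized by

$$\nabla^2y(v,\ell)+\tfrac12\nabla^3y(s,s,\ell)=0\quad\text{for all }\ell\in T_0, \tag{2.5}$$

and exactly one of them lies in $V_0$. For such $v$ we have $a(s,v+\ell)=a(s,v)+\frac12\nabla^2y(\ell,\ell)$. Therefore

$$\kappa(z,d)=\kappa_0(z,d)+\sup\{-a(s,v)-d[s,v]:(s,v)\in N\times V_0\text{ satisfies (2.5)}\}. \tag{2.6}$$

For example, suppose that $r=0$ and that $N$ is spanned by a vector $s$. With $B:=\nabla^3y(s,s,\cdot)$, formula (2.6) becomes

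$$\kappa(z,d)=\kappa_0(z,d)+\frac32\cdot\frac{\big(\min\{0,\ \nabla^2d(s,s)-A^TU^\dagger B\}\big)^2}{\nabla^4y(s,s,s,s)-3B^TU^\dagger B},$$

where $0/0=0$ and $c/0=+\infty$ for $c>0$.

We next identify two situations in which the curves $\tau s+\tau^2v$ detect the worst violation of the inequality $y+te\ge0$ near $z$.

**DEFINITION 2.** (i) *The point $z\in\Delta$ is regular if $y(\omega)\ge c\operatorname{dist}(\omega,\Delta)^2$ for some $c>0$ and all $\omega\in\Omega$ near $z$, and if either $z$ is isolated in $\Delta$, or $r=0$ and $\Delta$ is a smooth submanifold near $z$. Otherwise $z$ is singular.*

(ii) *A $C^2$ function $e$ is qualified at $z$ if $\nabla e$ vanishes on $N$ and*

$$e[s,v]>0\quad\text{for all nonzero }(s,v)\in N\times V_0\text{ with }a(s,v)=0. \tag{2.7}$$

At an isolated regular point we have $N=\{0\}$, and $a(0,v)>0$ for $v\neq0$ by (2.2). Every function is therefore qualified there. For $e\ge0$ on $\Delta$ we write $\Delta^*(e):=\{\omega\in\Delta:e(\omega)=0\}$.

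**PROPOSITION 2.2.** *Let $e$ be a $C^2$ function that is nonnegative on $\Delta$, and let $z\in\Delta^*(e)$. Suppose that $z$ is regular or that $e$ is qualified at $z$. Then $\kappa(z,e)$ is finite, the restriction of $\kappa(\cdot,e)$ to $\Delta^*(e)$ is continuous at $z$, and*

$$\liminf_{t\downarrow0,\ \Omega\ni\omega\to z}\frac{y(\omega)+te(\omega)}{t^2}=-\kappa(z,e). \tag{2.8}$$

*Proof.* For $(s,v)\in N\times V$, the mean of the quotient at the two points $\pm\sqrt t\,s+tv$ tends to $a(s,v)+e[s,v]$. This proves "$\le$" in (2.8). For the opposite inequality we need only consider pairs $(t,\omega)$ with $y(\omega)+te(\omega)<0$, because $\kappa\ge\kappa_0\ge0$.

Suppose first that $e$ is qualified at $z$. Let $W$ be the cone generated by those coordinate vectors of $\{0\}\times\mathbb R^r$ on which $\nabla y$ is positive. Every $\omega\in T$ is uniquely a sum $s+v+u$ with $s\in N$, $v\in V_0$, and $u\in W$. Put

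$$\rho:=|s|+|v|^{1/2}+|u|^{1/4}.$$

Taylor's formula, Lemma 2.1, and the equation $\nabla e\,s=0$ give

$$y(\omega)=a(s,v)+\nabla y\,u+o(\rho^4),\qquad e(\omega)=e[s,v]+o(\rho^2). \tag{2.9}$$

By (2.7), the continuous function $\max\{a(s,v)+\nabla y\,u,\ e[s,v]\}$ is positive on the compact set $\{\rho=1\}$. By homogeneity there is $c>0$ such that, for all $(s,v,u)$,

$$a(s,v)+\nabla y\,u\ge2c\rho^4\qquad\text{or}\qquad e[s,v]\ge2c\rho^2. \tag{2.10}$$

The supremum defining $\kappa(z,e)$ may be restricted to $N\times V_0$. By (2.10) with $u=0$, the set on which $a(s,v)+e[s,v]<0$ is bounded there. Hence $\kappa(z,e)$ is finite.

By (2.9) and (2.10), every $\omega\ne z$ near $z$ satisfies $y(\omega)\ge c\rho^4$ or $e(\omega)>0$. Thus $z$ is isolated in $\Delta^*(e)$, and the continuity assertion is trivial. If $y(\omega)+te(\omega)<0$, then $e(\omega)<0$, so that $c\rho^4\le t|e(\omega)|=O(t\rho^2)$. Hence $\rho^2=O(t)$, and (2.9) gives

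$$\frac{y(\omega)+te(\omega)}{t^2}\ge a\Big(\frac s{\sqrt t},\frac vt\Big)+e\Big[\frac s{\sqrt t},\frac vt\Big]+o(1)\ge-\kappa(z,e)+o(1).$$

It remains to treat a regular point that is not isolated. Here we follow the proof of [1, Theorem 4.5]. Let $\hat\omega$ be a point of $\Delta$ nearest to $\omega$ in the chart, and put $\delta:=\omega-\hat\omega$. Since $\nabla y(\hat\omega)=0$ and $e(\hat\omega)\ge0$, we have

$$c|\delta|^2\le y(\omega)=\tfrac12\nabla^2y(\delta,\delta)+o(|\delta|^2),\qquad e(\omega)\ge\nabla e\,\delta+o(|\delta|).$$

If $y(\omega)+te(\omega)<0$, it follows that $|\delta|=O(t)$ and that the quotient is at least $-\kappa_0(z,e)+o(1)$. This proves (2.8) and shows that $\kappa(z,e)=\kappa_0(z,e)$.

By the growth condition, $N$ is the tangent space of $\Delta$ at $z$. The derivative $\nabla e$ vanishes on it because $z$ minimizes $e$ over $\Delta$. Hence

$$\kappa(z,e)=\tfrac12\nabla e(z)^T[\nabla^2y(z)]^\dagger\nabla e(z).$$

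The same formula holds at nearby points of $\Delta^*(e)$. It is continuous in $z$, since $\nabla^2y$ has locally constant rank on $\Delta$. □

## 3. Second order optimality conditions.

Let $\bar x\in\Phi$. For a finitely supported family $\mu=(\mu_z)_{z\in\Omega}$ of nonnegative numbers, put

$$L(x,\mu):=f(x)-\sum_z\mu_z\,g(x,z).$$

The set $\Lambda$ of *Lagrange multipliers* consists of those $\mu$ that are supported in $\Delta$ and satisfy $D_xL(\bar x,\mu)=0$. We call $\bar x$ *stationary* if $\Lambda\ne\emptyset$. The (extended) Mangasarian–Fromovitz condition reads

$$\text{there is }\hat h\in X\text{ such that }d_{\hat h}>0\text{ on }\Delta. \tag{3.1}$$

Under (3.1) every local minimizer is stationary [8]. The total masses $\sum_z\mu_z$ of the multipliers are then bounded, because $Df(\bar x)\hat h=\sum_z\mu_zd_{\hat h}(z)$.

The *critical cone* is

$$C:=\{h\in X: d_h\ge0\text{ on }\Delta,\ Df(\bar x)h\le0\}.$$

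If $h\in C$ and $\mu\in\Lambda$, then $Df(\bar x)h=0$ and $d_h$ vanishes on the support of $\mu$. At a stationary point we define

$$Q(h):=\sup_{\mu\in\Lambda}\Big\{D^2_{xx}L(\bar x,\mu)(h,h)+2\sum_{z\in\operatorname{supp}\mu}\mu_z\,\kappa(z,d_h)\Big\}\quad\text{for }h\in C, \tag{3.2}$$

and $Q(h):=+\infty$ for $h\notin C$. We shall compare $Q$ with the difference quotients

$$F_t(h):=\frac{f(\bar x+th)-f(\bar x)}{\frac12t^2}\ \text{ if }\bar x+th\in\Phi,\qquad F_t(h):=+\infty\ \text{ otherwise}.$$

Recall that $F_t$ *epiconverges* to $Q$ if, for all $h$ and all $t_k\downarrow0$, the inequality $\liminf F_{t_k}(h_k)\ge Q(h)$ holds for every sequence $h_k\to h$, and $F_{t_k}(h_k)\to Q(h)$ for at least one. In that case $Q$ is the second order epiderivative, at $\bar x$ for the subgradient $0$, of the sum of $f$ and the indicator function of $\Phi$ [19].

The lower estimate requires no constraint qualification and no assumption on $\Delta$.

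**THEOREM 3.1.** *Let $\bar x$ be stationary. Then*

$$\liminf_{k\to\infty}F_{t_k}(h_k)\ge Q(h)\quad\text{whenever }t_k\downarrow0\text{ and }h_k\to h. \tag{3.3}$$

*In particular, if $Q(h)>0$ for all $h\in C\setminus\{0\}$, then the growth condition* (1.2) *holds.*

*Proof.* We may assume that $x_k:=\bar x+t_kh_k$ is feasible and that $F_{t_k}(h_k)$ is bounded above. First order expansions then show that $h\in C$. Uniformly in $\omega\in\Omega$,

$$g(x_k,\omega)=y(\omega)+t_kd_{h_k}(\omega)+\tfrac12t_k^2q_h(\omega)+o(t_k^2).$$

Fix $z\in\Delta$ and $(s,v)\in N\times V$, and put $\omega_k^\pm:=\pm\sqrt{t_k}\,s+t_kv$. These points lie in $\Omega$ for large $k$. The terms $\pm\sqrt{t_k}\,\nabla d_{h_k}s$, which need not be $O(t_k)$, cancel in the mean:

$$\tfrac12\big(d_{h_k}(\omega_k^+)+d_{h_k}(\omega_k^-)\big)=d_{h_k}(z)+t_kd_h[s,v]+o(t_k).$$

Together with (2.2), this gives

$$0\le\tfrac12\big(g(x_k,\omega_k^+)+g(x_k,\omega_k^-)\big)=g(x_k,z)+t_k^2\big(a(s,v)+d_h[s,v]\big)+o(t_k^2).$$

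Since $(s,v)$ is arbitrary, $\liminf t_k^{-2}g(x_k,z)\ge\kappa(z,d_h)$. On the other hand, every $\mu\in\Lambda$ satisfies

$$f(x_k)-f(\bar x)=\tfrac12t_k^2D^2_{xx}L(\bar x,\mu)(h,h)+\sum_z\mu_zg(x_k,z)+o(t_k^2).$$

This proves (3.3).

If (1.2) fails, there are $t_k\downarrow0$ and unit vectors $h_k\to h$ with $\limsup F_{t_k}(h_k)\le0$. Then $Q(h)\le0$ and $h\in C\setminus\{0\}$. □

The upper estimate requires a condition that plays the role of (3.1) for the zeros of the quartic form $a$.

**DEFINITION 3.** *The second order constraint qualification holds at a stationary point $\bar x$ if there is $\tilde h\in C$ such that $w:=d_{\tilde h}$ has the following property. At each singular point $z\in\Delta$, either $w(z)>0$, or $z$ belongs to the support of some $\mu\in\Lambda$ and $w$ is qualified at $z$.*

If all contact points are regular, one can take $\tilde h=0$. The same choice works if each singular point carries a multiplier and has $a>0$ on $(N\times V_0)\setminus\{0\}$, as when $y=|\omega|^4$. In general the definition imposes no growth condition on $y$.

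**THEOREM 3.2.** *Let $\bar x$ be stationary, and suppose that* (3.1) *and the second order constraint qualification hold. Let $Q(h)<+\infty$ and $\delta>0$. Then there are $h'\in C$ with $|h'-h|\le\delta$ and $u\in X$ such that $\bar x+th'+\frac12t^2u$ is feasible for all small $t>0$ and*

$$Df(\bar x)u+D^2f(\bar x)(h',h')\le Q(h)+\delta. \tag{3.4}$$

*Consequently, $F_t$ epiconverges to $Q$ as $t\downarrow0$.*

*Proof.* For $\varepsilon\in(0,1)$ put

$$h':=(1-\varepsilon)h+\varepsilon\tilde h\in C,\qquad e:=d_{h'}=(1-\varepsilon)d_h+\varepsilon w.$$

Then $\Delta^*(e)=\Delta^*(d_h)\cap\Delta^*(w)$, and this compact set contains the support of every multiplier.

Let $z\in\Delta^*(e)$ be singular. By Definition 3, $w$ is qualified at $z$ and $z$ carries a multiplier. Since $Q(h)$ is finite, so is $\kappa(z,d_h)$. By homogeneity, $d_h[s,v]\ge0$ whenever $a(s,v)=0$. Taking $s=0$ and $v\in N$ shows that $\nabla d_h(z)$ vanishes on $N$. Hence $e$ is qualified at $z$.

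Proposition 2.2 therefore applies to $e$ at all points of $\Delta^*(e)$, and $\kappa(\cdot,e)$ is finite and continuous there. It also applies to $w$ at all points of $\Delta^*(w)$, so that $\kappa(\cdot,w)$ is bounded on that set. By convexity and nonnegativity,

$$\kappa(z,e)\le\kappa(z,d_h)+\varepsilon\kappa(z,w).$$

The multipliers have bounded mass, so $Q(h')\le Q(h)+O(\varepsilon)$. We fix $\varepsilon$ such that $|h'-h|\le\delta$ and $Q(h')<Q(h)+\delta$.

Put $\beta(z):=2\kappa(z,e)-q_{h'}(z)$ and $\gamma:=Q(h)+\delta-D^2f(\bar x)(h',h')$. The last inequality implies

$$\sum_z\mu_z\beta(z)<\gamma\quad\text{for all }\mu\in\Lambda. \tag{3.5}$$

We claim that there is $u\in X$ such that

$$Df(\bar x)u<\gamma,\qquad d_u(z)>\beta(z)\ \text{ for all }z\in\Delta^*(e). \tag{3.6}$$

Consider the compact subset of $X^*\times\mathbb R$ formed by $(0,1)$, $(-Df(\bar x),\gamma)$, and the points $(D_xg(\bar x,z),-\beta(z))$ with $z\in\Delta^*(e)$. If (3.6) has no solution, no linear functional is positive on this set. The origin is then a finite convex combination of its points, say with weights $\alpha_1$, $\alpha_0$, and $\mu_z$:

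$$\alpha_0Df(\bar x)=\sum_z\mu_zD_xg(\bar x,z),\qquad \sum_z\mu_z\beta(z)=\alpha_0\gamma+\alpha_1 .$$

If $\alpha_0=0$, then (3.1) forces all the weights to vanish, which is impossible. Thus $\mu/\alpha_0$ is a multiplier that violates (3.5). This proves the claim.

The first inequality in (3.6) gives (3.4). Put $x(t):=\bar x+th'+\frac12t^2u$. Uniformly in $\omega$,

$$g(x(t),\omega)=y(\omega)+te(\omega)+\tfrac12t^2\big(d_u(\omega)+q_{h'}(\omega)\big)+o(t^2).$$

Suppose that $g(x(t_k),\omega_k)<0$ for some $t_k\downarrow0$ and some $\omega_k\to z$ in $\Omega$. Since $y\ge0$, we get $y(z)=0$ and $e(z)\le0$, so that $z\in\Delta^*(e)$. But then (2.8) and (3.6) give

$$\liminf_{k\to\infty} t_k^{-2}g(x(t_k),\omega_k)\ge\tfrac12\big(d_u(z)-\beta(z)\big)>0.$$

This contradiction shows that $x(t)$ is feasible for small $t$.

Finally, $F_t(h'+\frac12tu)$ tends to the left-hand side of (3.4). Letting $\delta\downarrow0$ and using a diagonal argument, we obtain for any $t_k\downarrow0$ a sequence $h_k\to h$ with $\limsup F_{t_k}(h_k)\le Q(h)$. Together with (3.3), this is epiconvergence. □

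**COROLLARY 3.3.** *Let $\bar x$ be stationary, and suppose that* (3.1) *and the second order constraint qualification hold. If $\bar x$ is a local minimizer, then $Q\ge0$. Moreover, the following statements are equivalent:*

(i) *the growth condition* (1.2) *holds;*

(ii) *$Q(h)>0$ for all $h\in C\setminus\{0\}$;*

(iii) *there is $c>0$ such that $Df(\bar x)u+D^2f(\bar x)(h,h)\ge c|h|^2$ whenever $h\in C$ and $\bar x+th+\frac12t^2u$ is feasible for all small $t>0$.*

*Proof.* At a local minimizer the left-hand side of (3.4) is nonnegative, and hence $Q\ge0$. Taylor's formula gives (i)⇒(iii). If (iii) holds, then letting $\delta\downarrow0$ in (3.4) gives $Q(h)\ge c|h|^2$, and (ii) follows. Theorem 3.1 gives (ii)⇒(i). □

For $C^4$ data and $\tilde h=0$, this contains the no gap conditions that follow from [1, Theorem 4.5]. Statement (iii) says that parabolas in $X$ do decide quadratic growth, provided the estimate along them is uniform in the direction. In an individual direction they can give the wrong value (see Proposition 6.1).

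**EXAMPLE 3.4.** Let $\Omega=[-1,1]^2$, $\bar x=0$, and

$$g(x,\omega)=\omega_1^4+\omega_2^4+x_1+x_2(\omega_1^2-\omega_2^2),\qquad f(x)=x_1-\beta x_2^2 .$$

Corollary 3.3 applies with $\tilde h=0$. We have $C=\{h:h_1=0\}$ and $\kappa(0,d_h)=h_2^2/4$. Hence (1.2) holds if and only if $\beta<1/4$. Here $\kappa_0(0,d_h)=0$, so the curvature comes entirely from the second term in (2.6).

## 4. Generic constraints.

We now introduce a condition on $g$ alone that implies both constraint qualifications. For $z\in\Delta$, let $\mathcal E(z)$ be the linear space of triples $(\alpha,S,v)$, where $\alpha\in\mathbb R$, $S$ is a symmetric matrix with range in $N$, $v\in\operatorname{span}V$, and

$$\nabla^2y(v,\ell)+\tfrac12\nabla^3y(S,\ell)=0\quad\text{for all }\ell\in T_0. \tag{4.1}$$

Here $\nabla^3y(S,\ell)$ is linear in $S$ and equals $\nabla^3y(s,s,\ell)$ when $S=ss^T$. A triple $\theta=(\alpha,S,v)$ acts on functions by

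$$\langle\theta,d\rangle:=\alpha\,d(z)+\nabla d(z)v+\tfrac12\operatorname{tr}\big(S\,\nabla^2d(z)\big).$$

If $(s,v)\in N\times V$ satisfies (2.5), then $(0,ss^T,v)$ belongs to $\mathcal E(z)$ and its action on $d$ is $d[s,v]$.

**DEFINITION 4.** *A feasible point $\bar x$ is nondegenerate if $\Delta$ is finite and the relations*

$$\theta_z\in\mathcal E(z),\qquad\sum_{z\in\Delta}\langle\theta_z,d_h\rangle=0\ \text{ for all }h\in X \tag{4.2}$$

*imply that every $\theta_z$ is zero.*

If $N=\{0\}$ and $V=T_0$ at all contact points, this is linear independence of the gradients $D_xg(\bar x,z)$. In general the definition puts no restriction on the order of contact.

For example, let $g(x,\cdot)$ be the polynomial with coefficient vector $x$, and let $\Omega$ be an interval. If $\bar x\neq0$ is feasible, the triples in $\mathcal E(z)$ involve only derivatives of order less than the multiplicity of the zero $z$. Hermite interpolation then shows that $\bar x$ is nondegenerate.

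**PROPOSITION 4.1.** *At a nondegenerate point* (3.1) *holds. If the point is stationary, then the multiplier is unique and the second order constraint qualification holds.*

*Proof.* By linear duality, nondegeneracy means that the functionals $\theta\mapsto\langle\theta,d_h\rangle$ on the spaces $\mathcal E(z)$, $z\in\Delta$, can be prescribed arbitrarily and simultaneously by a choice of $h$. Prescribing $(\alpha,S,v)\mapsto\alpha$ at every $z$ gives (3.1). The gradients $D_xg(\bar x,z)$ are linearly independent, so there is at most one multiplier $\mu$.

Suppose that $\mu$ exists. Choose $\tilde h$ so that $w=d_{\tilde h}$ satisfies, on $\mathcal E(z)$,

$$\langle(\alpha,S,v),w\rangle=\begin{cases}\operatorname{tr}S+\sigma(v)&\text{if }\mu_z>0,\\ \alpha&\text{if }\mu_z=0.\end{cases} \tag{4.3}$$

Then $w(z)=0$ in the first case and $w(z)=1$ in the second. Hence $\tilde h\in C$.

Let $\mu_z>0$. For $s\in N$ the triple $(0,0,s)$ lies in $\mathcal E(z)$, so $\nabla w(z)s=0$. If $(s,v)\in N\times V_0$ satisfies (2.5), then

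$$w[s,v]=|s|^2+\sigma(v).$$

Since $\nabla^2y$ is positive definite on $T_0\cap N^\perp$, equation (2.5) bounds the component of $v$ in $T_0$ by a multiple of $|s|^2+\sigma(v)$. Thus there is $c>0$ such that

$$w[s,v]\ge c\,(|s|^2+|v|)\quad\text{for all }(s,v)\in N\times V_0\text{ satisfying (2.5)}. \tag{4.4}$$

Every zero of $a$ satisfies (2.5), because $a\ge0$. Hence $w$ is qualified at $z$. □

Let $\mathcal P$ be the space of polynomials on $\mathbb R^\nu$ of degree at most $3m+2$, equipped with Lebesgue measure. We use the parametric transversality theorem [7, Chapter 2] in the following form. Let $\Psi:\mathcal P\times Y\to Z$ be a $C^\infty$ submersion, and let $\mathcal W$ be a submanifold of $Z$. Then $\Psi(\pi,\cdot)$ is transversal to $\mathcal W$ for almost every $\pi$. The application of transversality to jets of semi-infinite constraints goes back to Jongen and Zwier [11].

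**PROPOSITION 4.2.** *Let $g$ be $C^\infty$. For almost every $\pi\in\mathcal P$, every feasible point of the system*

$$g(x,\omega)+\pi(\omega)\ge0\quad\text{for all }\omega\in\Omega \tag{4.5}$$

*is nondegenerate.*

*Proof.* Fix $k\le m+1$. For each $i=1,\dots,k$, fix one of our charts, a subset $I_i$ of its $\eta$-coordinates, and an integer $n_i\ge0$. There are countably many such choices.

Let $Y$ be the open set of all $(x,\xi_1,\dots,\xi_k)$ for which the points $z_i=(\xi_i,0)$ of the respective charts are distinct. With $y:=g(x,\cdot)+\pi$, define

$$\Psi(\pi,x,\xi_1,\dots,\xi_k):=\Big(y(z_i),\ \nabla_\xi y(z_i),\ \big(\partial_{\eta_j}y(z_i)\big)_{j\in I_i},\ \nabla^2_{\xi\xi}y(z_i)\Big)_{i=1}^k ,$$

where the last entry takes values in the symmetric matrices.

Polynomials of degree at most $3k-1$ can have arbitrary derivatives up to order two at $k$ distinct points. To prescribe them at $z_i$ and annihilate them at the other points, multiply a suitable quadratic polynomial by $\prod_{j\neq i}l_j^3$, where $l_j$ is affine and $l_j(z_j)=0\neq l_j(z_i)$. Hence $\Psi$ is a submersion.

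Let $\mathcal W$ be the set on which, for every $i$, the first three entries vanish and the matrix has a kernel of dimension $n_i$. The symmetric matrices of a given rank form a manifold. Its tangent space at $U$ consists of the symmetric matrices whose quadratic form vanishes on $\ker U$. In particular, $\mathcal W$ is a submanifold. For almost every $\pi$, the map $\Psi(\pi,\cdot)$ is transversal to $\mathcal W$ for all of the countably many choices. Fix such a $\pi$.

Let $\bar x$ be feasible for (4.5), and let $z_1,\dots,z_k$ be distinct contact points, $k\le m+1$. At $z_i$ take $I_i:=\{j:\partial_{\eta_j}y(z_i)=0\}$ and $n_i:=\dim N$. The corresponding value of $\Psi$ then lies in $\mathcal W$.

Suppose that $\theta_i=(\alpha_i,S_i,v_i)\in\mathcal E(z_i)$ and $\sum_i\langle\theta_i,d_h\rangle=0$ for all $h$. The span of $V$ at $z_i$ is the sum of $T_0$ and the coordinate axes in $I_i$. We may therefore regard $\theta=(\theta_i)$ as a linear functional on the target space of $\Psi$, with coefficients $\alpha_i$, $v_i$, and $\frac12S_i$.

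This functional annihilates the tangent space of $\mathcal W$, because $S_i$ has range in $N$. By assumption it annihilates the derivatives of $\Psi$ in $x$. Its value on the derivative of $\Psi$ in $\xi_i$, in a direction $\ell\in T_0$, is

$$\alpha_i\nabla y(z_i)\ell+\nabla^2y(z_i)(v_i,\ell)+\tfrac12\nabla^3y(z_i)(S_i,\ell),$$

which is zero by (4.1). Transversality now gives $\theta=0$.

In particular, the $k$ gradients $D_xg(\bar x,z_i)$ are linearly independent, which excludes $k=m+1$. So there are at most $m$ contact points, and the argument applies to all of them together. □

Combining Propositions 4.1 and 4.2 with Theorem 3.2 and Corollary 3.3 gives the main result.

**THEOREM 4.3.** *Let $g$ be $C^\infty$. For almost every $\pi\in\mathcal P$, the following statements hold for every $C^2$ objective function $f$ and every feasible point $\bar x$ of* (4.5).

(i) *If $\bar x$ is stationary, then its multiplier $\mu$ is unique and $F_t$ epiconverges to $Q$, where*

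$$Q(h)=D^2_{xx}L(\bar x,\mu)(h,h)+2\sum_{z\in\operatorname{supp}\mu}\mu_z\,\kappa(z,d_h)\quad\text{for }h\in C.$$

(ii) *If $\bar x$ is a local minimizer, then it is stationary and $Q(h)\ge0$ for all $h\in C$.*

(iii) *The growth condition* (1.2) *holds if and only if $\bar x$ is stationary and $Q(h)>0$ for all $h\in C\setminus\{0\}$.*

*Remarks.* (i) The perturbation does not involve $x$. The theorem therefore also holds within the classes of linear and of convex semi-infinite constraints.

(ii) The theorem applies to the epigraph of a maximum function $\varphi(x)=\max_{\omega\in\Omega}\{G(x,\omega)-\pi(\omega)\}$ with $G\in C^\infty$, after replacing $m$ by $m+1$. The variables are $(x,c)$, the constraint is $c-G(x,\omega)+\pi(\omega)\ge0$, and the objective is $c-\langle p,x\rangle$. It follows that, for almost every $\pi$, the function $\varphi$ is twice epidifferentiable at every point for every subgradient $p$. Its second order epiderivative is $h\mapsto Q(h,\langle p,h\rangle)$.

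## 5. Stability of optimal solutions.

Following [17], we call $\bar x$ *tilt stable* if there is $\delta>0$ with the following property. For all $p$ near zero the problem

$$\operatorname{Min}\ f(x)-\langle p,x\rangle\quad\text{subject to}\quad x\in\Phi,\ |x-\bar x|\le\delta \tag{5.1}$$

has a unique solution $x(p)$, the map $x(\cdot)$ is Lipschitz continuous, and $x(0)=\bar x$.

Let $\bar x$ be a nondegenerate stationary point with multiplier $\mu$. Define the linear space

$$E:=\{h\in X:\ d_h(z)=0\text{ and }\nabla d_h(z)\text{ vanishes on }N,\text{ for all }z\in\operatorname{supp}\mu\}$$

and the quadratic form

$$Q_0(h):=D^2_{xx}L(\bar x,\mu)(h,h)+2\sum_{z\in\operatorname{supp}\mu}\mu_z\,\kappa_0(z,d_h),\qquad h\in E.$$

Since $\kappa\ge\kappa_0$, we have $Q=+\infty$ outside $E$ and $Q\ge Q_0$ on $E$.

Rückmann [20] characterized stability under perturbations of *all* the data in terms of first and second derivatives, without assuming the reduction. The sufficiency part of the next theorem is in the same spirit. The necessity part allows only linear perturbations of $f$. Both that part and the formula for the derivative rely on Theorem 3.2.

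**THEOREM 5.1.** *A nondegenerate stationary point $\bar x$ is tilt stable if and only if $Q_0$ is positive definite on $E$. In that case $x(\cdot)$ is directionally differentiable at zero, and $x'(0,p)$ is the unique minimizer of $\frac12Q(h)-\langle p,h\rangle$.*

*Proof.* Suppose that $Q_0$ is positive definite on $E$. By Theorem 3.1 we can choose $\delta$ so that $\bar x$ is the unique solution of (5.1) for $p=0$. The solutions of (5.1) then tend to $\bar x$ as $p\to0$. We claim that there is $c>0$ such that

$$f(x')-f(x)-\langle p,x'-x\rangle\ge c|x'-x|^2 \tag{5.2}$$

whenever $p$ is small, $x$ solves (5.1), and $x'\in\Phi$ is near $\bar x$. If $x'$ solves (5.1) for a small $p'$, adding the two inequalities gives $2c|x'-x|\le|p'-p|$. So the claim implies tilt stability.

If the claim is false, there are $p_k\to0$, corresponding solutions $x_k$, and feasible points $x_k'=x_k+t_kh_k$, with $t_k\downarrow0$, $|h_k|=1$, and $h_k\to h$, for which the left-hand side of (5.2) is at most $o(t_k^2)$.

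Condition (3.1) persists near $\bar x$, so $x_k$ has a multiplier $\mu^k$, and these multipliers have bounded mass. Their supports approach the finite set $\Delta$. By uniqueness of $\mu$, the mass of $\mu^k$ near $z\in\Delta$ tends to $\mu_z$. Expanding $L(\cdot,\mu^k)$ at $x_k$, we obtain

$$\tfrac12D^2_{xx}L(\bar x,\mu)(h,h)+t_k^{-2}\sum_\zeta\mu^k_\zeta\,g(x_k',\zeta)\le o(1). \tag{5.3}$$

All terms of the sum are nonnegative.

Let $z\in\operatorname{supp}\mu$. The following estimates are uniform over the points $\zeta\in\operatorname{supp}\mu^k$ near $z$. First, $0\le g(x_k',\zeta)=t_k(d_h(z)+o(1))$, so (5.3) gives $d_h(z)=0$. Second, for $\ell\in T_0$ we have $\zeta+t_k\ell\in\Omega$ and $\nabla g(x_k,\zeta)\ell=0$. Therefore

$$0\le g(x_k',\zeta+t_k\ell)=g(x_k',\zeta)+t_k^2\big(\nabla d_h(z)\ell+\tfrac12\nabla^2y(z)(\ell,\ell)\big)+o(t_k^2).$$

Thus $\liminf t_k^{-2}g(x_k',\zeta)\ge\kappa_0(z,d_h)$. Now (5.3) shows that $h\in E$ and $Q_0(h)\le0$, a contradiction.

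Conversely, let $\bar x$ be tilt stable. The maps $p\mapsto(x(tp)-\bar x)/t$ vanish at zero and have a common Lipschitz constant. Every sequence $t_k\downarrow0$ therefore has a subsequence along which they converge locally uniformly to a Lipschitz map $\chi:X\to X$. The vector $(x(tp)-\bar x)/t$ minimizes $\frac12F_t-\langle p,\cdot\rangle$ over the ball of radius $\delta/t$. By epiconvergence, $\chi(p)$ minimizes $\frac12Q-\langle p,\cdot\rangle$ over $X$.

It follows that the conjugate function $\Gamma:=(\frac12Q)^*$ is finite and that $\chi$ is a continuous selection of its subgradients. Hence $\Gamma$ is differentiable and $D\Gamma=\chi$. In particular $\chi$ does not depend on the subsequence, so $x'(0,p)=\chi(p)$. Every minimizer of $\frac12Q-\langle p,\cdot\rangle$ is a subgradient of $\Gamma$ at $p$, so the minimizer is unique.

It remains to show that $Q_0$ is positive definite. Take $\tilde h\in E$ as in (4.3), and let $h$ range over a small open ball $\mathcal U$ about $\tilde h$ in $E$. Then $d_h>0$ on $\Delta\setminus\operatorname{supp}\mu$, so $h\in C$. At each $z\in\operatorname{supp}\mu$, inequality (4.4) gives $d_h[s,v]\ge0$ for all pairs in the supremum in (2.6). That supremum is therefore zero, and

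$$Q=Q_0\quad\text{on }\mathcal U. \tag{5.4}$$

The function $\Gamma^*$ is the closed convex hull of $\frac12Q$. It is finite on $\mathcal U$ and infinite outside $E$, so it has a subgradient $p$ at each $h\in\mathcal U$. Then $h=\chi(p)$, and

$$\Gamma^*(h)=\langle p,h\rangle-\Gamma(p)=\tfrac12Q(h).$$

The conjugate of a convex function with a Lipschitz gradient is strongly convex [19, Proposition 12.60]. By (5.4), the quadratic form $Q_0$ is strongly convex on $\mathcal U$, and hence positive definite on $E$. □

Thus Lipschitz stability is decided by the matrices $\nabla^2_{\xi\xi}y(z)$, whereas the derivative of the solution depends on the fourth derivatives of $y$.

As an application, suppose that $g(\cdot,\omega)$ is concave and that $\Phi$ is nonempty and consists of nondegenerate points. For $f(x)=\frac12|x-x^0|^2$, the solution $x(p)$ is the metric projection of $x^0+p$ onto $\Phi$. This projection is therefore directionally differentiable at every point $x^0$, with the derivative given by Theorem 5.1.

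## 6. Second order regularity and sharpness of the results.

Recall from [1] that $u$ belongs to the outer second order tangent set $O^2_\Phi(\bar x,h)$ if $\bar x+t_kh+\frac12t_k^2u+o(t_k^2)\in\Phi$ for some $t_k\downarrow0$. The set $\Phi$ is *outer second order regular* at $\bar x$ in the direction $h$ if

$$\bar x+t_kh+\tfrac12t_k^2r_k\in\Phi,\quad t_k\downarrow0,\quad t_kr_k\to0\qquad\text{imply}\qquad\operatorname{dist}\big(r_k,O^2_\Phi(\bar x,h)\big)\to0.$$

Parabolic regularity [15] requires that the lower second order epiderivative, where it is finite, be attained along such a sequence with bounded $r_k$. Both properties fail for an open set of constraints.

**PROPOSITION 6.1.** *Let $\Omega=[-1,1]$, $X=\mathbb R^5$, and $g^0(x,\omega)=\omega^6+\sum_{j=1}^5x_j\omega^{j-1}$. Let $g$ be a $C^\infty$ function sufficiently close to $g^0$ in the $C^6$ norm on $\{|x|\le1\}\times\Omega$. Then $\Phi$ has a nondegenerate point at which it is neither outer second order regular nor parabolically regular.*

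*Proof.* The six equations $\partial_\omega^jg^0=0$, $j=0,\dots,5$, have a nonsingular Jacobian at their solution $(x,\omega)=(0,0)$. The corresponding equations for $g$ therefore have a nearby solution $(\bar x,z)$. Since $\partial_\omega^6g>0$, the point $\bar x$ is feasible, $\Delta=\{z\}$, and

$$y(\omega)=c(\omega-z)^6+o(|\omega-z|^6)\quad\text{with }c>0.$$

The derivatives of $d_h$ at $z$ up to order four can be prescribed arbitrarily by a choice of $h$. Hence $\bar x$ is nondegenerate, and there is $h$ with $d_h(\omega)=(\omega-z)^3+O(|\omega-z|^5)$.

Take $f:=g(\cdot,z)$. Then $\mu_z=1$, the Lagrangian is zero, $h\in C$, and $Q(h)=2\kappa(z,d_h)=0$. By Theorem 3.2 there are feasible points $\bar x+t_kh+\frac12t_k^2r_k$ with $t_kr_k\to0$ and

$$Df(\bar x)r_k+D^2f(\bar x)(h,h)\to0. \tag{6.1}$$

On the other hand, if $x_k=\bar x+t_kh+\frac12t_k^2u+o(t_k^2)$ is feasible, then for every $s\in\mathbb R$,

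$$0\le g(x_k,z+t_k^{1/3}s)=f(x_k)+t_k^2(cs^6+s^3)+o(t_k^2).$$

The minimum of $cs^6+s^3$ is $-1/(4c)$. Therefore

$$Df(\bar x)u+D^2f(\bar x)(h,h)\ge\frac1{2c}\quad\text{for all }u\in O^2_\Phi(\bar x,h).$$

Every sequence $r_k$ as in (6.1) thus eventually stays at a positive distance from $O^2_\Phi(\bar x,h)$. It has no bounded subsequence, since a cluster point would belong to that set. □

We next observe that $\kappa$ is the best curvature term for a sufficient condition that is valid for all problems.

**PROPOSITION 6.2.** *Let $y$ and $d$ be $C^4$ functions with $y\ge0$ on $\Omega$ and $d\ge0$ on $\Delta$. Let $\mu$ be finitely supported in $\Delta^*(d)$. Then there are a problem* (1.1), *a point $\bar x$, and a direction $h\in C$ such that $g(\bar x,\cdot)=y$, $d_h=d$, $\Lambda=\{\mu\}$, and $F_t$ epiconverges to $Q$. Hence* (3.3) *becomes false if $\sum_z\mu_z\kappa(z,d_h)$ is replaced by a function of $(y,d_h,\mu)$ that is larger at any such triple.*

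*Proof.* Let $Z:=\operatorname{supp}\mu$. Choose a smooth function $w$ that is positive on $\Omega\setminus Z$ and equals $|\xi|^2+\sum_j\eta_j$ near each $z\in Z$. Choose smooth functions $\psi_z$ with $\psi_z(z)=1$ and $\psi_z=0$ on $Z\setminus\{z\}$. On $X=\mathbb R^2\times\mathbb R^Z$ put

$$g(x,\cdot):=y+x_1d+x_2w+\sum_{z\in Z}x_z\psi_z,\qquad f(x):=\sum_{z\in Z}\mu_zx_z .$$

At $\bar x=0$ the only multiplier is $\mu$. Condition (3.1) holds because $\sum_z\psi_z+Rw>0$ on $\Omega$ for large $R$. The function $w$ is qualified at each point of $Z$, so Definition 3 is satisfied by the second coordinate vector. Theorem 3.2 applies, and we take for $h$ the first coordinate vector. □

Finally, the second order constraint qualification cannot be omitted, and no other choice of curvature term would remove the need for such a hypothesis.

**EXAMPLE 6.3.** Let $\Omega=[-1,1]$, $\bar x=0$, and $f(x)=x_1-\beta x_2^2$. Consider the two constraint functions

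$$g_1(x,\omega)=\omega^6+x_1+x_2\omega^3\quad(x\in\mathbb R^2),\qquad g_2(x,\omega)=\omega^6+x_1+x_2\omega^3+x_3\omega\quad(x\in\mathbb R^3).$$

Both problems satisfy (3.1), and in both the only multiplier is the unit mass at $\omega=0$. Put

$$\gamma(b):=\max_{s\in\mathbb R}\,(-s^6-s^3-bs)\ge0.$$

We have $\gamma(0)=1/4$, attained only at $s=-2^{-1/3}$. Hence $\gamma(b)<1/4$ for small $b<0$. Fix such a $b$, and choose $\beta\in(\gamma(b),1/4)$.

For $g_1$, the feasible set near zero is $\{x_1\ge x_2^2/4\}$, so (1.2) holds. But $Q(h)=-2\beta<0$ for $h=(0,1)$. Thus the implication (i)⇒(ii) of Corollary 3.3 fails.

For $g_2$, let $th+\frac12t^2u$ be a feasible parabola with $h\in C$, that is, with $h_1=0$. Testing at $\omega=\pm\sqrt t$ gives $h_3=0$. Testing at $\omega=t^{1/3}s$ then gives $u_1\ge h_2^2/2$. So statement (iii) holds with $c=\frac12-2\beta$. Nevertheless the points $(\gamma(b)\tau^6,\tau^3,b\tau^5)$ are feasible, as the substitution $\omega=\tau s$ shows, and $f$ is negative at them for $\tau>0$. Thus (iii)⇒(i) fails, and $\bar x$ is not even a local minimizer.

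In the direction $h$ of the second coordinate, the two problems have the same $y$, the same $d_h$, the same multiplier, and the same value of $D^2_{xx}L(h,h)$. Yet the lower limit of $F_t(h')$, as $t\downarrow0$ and $h'\to h$, is positive for the first problem and negative for the second. Hence no function of $(y,d_h,\mu)$ is the exact curvature term of all semi-infinite programs, even with polynomial data that satisfy (3.1).

## REFERENCES

[1] J. F. Bonnans, R. Cominetti, and A. Shapiro, *Second order optimality conditions based on parabolic second order tangent sets*, SIAM J. Optim., 9 (1999), pp. 466–492.

[2] J. F. Bonnans and A. Shapiro, *Perturbation Analysis of Optimization Problems*, Springer-Verlag, New York, 2000.

[3] C. Christof and G. Wachsmuth, *No-gap second-order conditions via a directional curvature functional*, SIAM J. Optim., 28 (2018), pp. 2097–2130.

[4] R. Cominetti, *Metric regularity, tangent sets and second order optimality conditions*, Appl. Math. Optim., 21 (1990), pp. 265–287.

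[5] R. Cominetti and J.-P. Penot, *Tangent sets to unilateral convex sets*, C. R. Acad. Sci. Sér. I Math., 321 (1995), pp. 1631–1636.

[6] J. M. Cushing, *Extremal tests for scalar functions of several real variables at degenerate critical points*, Aequationes Math., 13 (1975), pp. 89–96.

[7] V. Guillemin and A. Pollack, *Differential Topology*, Prentice-Hall, Englewood Cliffs, NJ, 1974.

[8] R. Hettich and K. O. Kortanek, *Semi-infinite programming: Theory, methods and applications*, SIAM Rev., 35 (1993), pp. 380–429.

[9] R. Hettich and G. Still, *Second order optimality conditions for generalized semi-infinite programming problems*, Optimization, 34 (1995), pp. 195–211.

[10] A. D. Ioffe, *Variational analysis of a composite function: A formula for the lower second order epi-derivative*, J. Math. Anal. Appl., 160 (1991), pp. 379–405.

[11] H. Th. Jongen and G. Zwier, *On regular semi-infinite optimization*, in Infinite Programming, Lecture Notes in Econom. and Math. Systems 259, Springer-Verlag, Berlin, 1985, pp. 53–64.

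[12] H. Kawasaki, *An envelope-like effect of infinitely many inequality constraints on second order necessary conditions for minimization problems*, Math. Programming, 41 (1988), pp. 73–96.

[13] H. Kawasaki, *Second-order necessary and sufficient optimality conditions for minimizing a sup-type function*, Appl. Math. Optim., 26 (1992), pp. 195–220.

[14] X. Ma, W. Yao, J. J. Ye, and J. Zhang, *Calm local optimality for nonconvex-nonconcave minimax problems*, arXiv:2306.17443.

[15] A. Mohammadi, B. S. Mordukhovich, and M. E. Sarabi, *Parabolic regularity in geometric variational analysis*, Trans. Amer. Math. Soc., 374 (2021), pp. 1711–1763.

[16] J.-P. Penot, *Optimality conditions in mathematical programming and composite optimization*, Math. Programming, 67 (1994), pp. 225–245.

[17] R. A. Poliquin and R. T. Rockafellar, *Tilt stability of a local minimum*, SIAM J. Optim., 8 (1998), pp. 287–299.

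[18] C. Poon and G. Peyré, *Multidimensional sparse super-resolution*, SIAM J. Math. Anal., 51 (2019), pp. 1–44.

[19] R. T. Rockafellar and R. J.-B. Wets, *Variational Analysis*, Springer-Verlag, Berlin, 1998.

[20] J.-J. Rückmann, *On existence and uniqueness of stationary points in semi-infinite optimization*, Math. Program., 86 (1999), pp. 387–415.

[21] J.-J. Rückmann and A. Shapiro, *Second-order optimality conditions in generalized semi-infinite programming*, Set-Valued Anal., 9 (2001), pp. 169–186.

[22] A. Shapiro, *Second-order derivatives of extremal-value functions and optimality conditions for semi-infinite programs*, Math. Oper. Res., 10 (1985), pp. 207–219.

[23] G. Wachsmuth and D. Walter, *No-gap second-order conditions for minimization problems in spaces of measures*, arXiv:2403.12001.
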